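# A Dimension-Free Optimality Gap for the Minimum Volume Covering Ellipsoid Problem in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Minimum Volume Covering Ellipsoid (MVCE) problem for $n$ points in $d$ dimensions, with $n\gg d$. Harris et al. proposed solving it on the points of largest leverage score. Their stated optimality gap is proportional to $d$, and their speed-up needs the scores to decay according to a power law. We remove both the factor $d$ and the decay assumption. For every fixed $\eta>0$, every full rank input and every $\gamma\in(0,1]$, our randomised algorithm selects at most $d(d+1)/2+1$ points with optimality gap at most $\gamma$. It also returns an ellipsoid which covers all $n$ points and has at most $1+\gamma$ times the minimum volume. It uses $\tilde O(nd^{1+\eta}\gamma^{-1/3}+\mathrm{poly}(d/\gamma))$ arithmetic operations. The best published bound known to us for this guarantee has leading term $\tilde O(nd^2/\gamma)$. We also show that the gap stated by Harris et al. can fail, and that a slightly larger leverage score sample has gap zero.

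## 1 Introduction

The MVCE problem asks for the smallest ellipsoid containing a given set of points. It is used in outlier detection, control and computational geometry, and its dual is the D-optimal design problem of statistics; see Todd [15].

The classical solution methods include the Wolfe–Atwood (WA) algorithm [10, 15, 16] and interior point methods combined with active sets [14]. Cohen et al. [6] analysed a fixed point iteration on leverage scores, which Woodruff and Yasuda [20] made faster with lazy updates and rectangular matrix multiplication. These two algorithms find a constant-factor rounding quickly. However, an error of $1+\delta$ in each direction can change the volume by $(1+\delta)^{d/2}$. A guarantee on the volume therefore needs $\delta$ of order $1/d$, and their bounds then become at least $nd^2$.

Harris et al. [9] seek to avoid this cost by discarding the points of smallest leverage score, up to a total score of $\varepsilon$. Their main result [9, Theorem 6.1] bounds the resulting optimality gap by $d\log(1/(1-\varepsilon))$, up to an arbitrarily small term. When the scores follow a power law, few points remain, and they report a running time of $O(nd+\mathrm{poly}(d))$. They leave the removal of this assumption to future work.

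We use leverage scores only to start a working set. We then enlarge it with the points that violate a running average of the ellipsoids computed so far. Because this average changes smoothly, most searches for such points need only a short sketch of each point.

Section 2 sets up the problem and Section 3 treats sampling. Section 4 gives the algorithm and compares it with earlier work. Sections 5 and 6 prove the optimality guarantees, and Section 7 concludes. The remaining proofs are in Appendices A–C.

### 1.1 Contributions

Our main result is Theorem 6.1. For any full rank data and any $\delta\in(0,1)$, it gives a design on at most $d(d+1)/2+1$ points which is $\delta$-primal feasible for the *whole* dataset. The number of operations is

$$\tilde O\big(nd^{1+\eta}+nd^{2/3+\eta}\delta^{-1/3}+\mathrm{poly}(d/\delta)\big).$$

The cost per point is thus almost linear in $d$ for every $\delta\ge 1/d$. Taking $\delta=\gamma/d$ gives the result in the abstract. The exponent of $d$ in its leading term is optimal up to $\eta$, since any unread entry of the data could be arbitrarily large.

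We also give a counterexample to [9, Theorem 6.1], and a repair with a stronger conclusion (Proposition 3.1).

### 1.2 Limitations

The result is for tall data. The degree of the additive polynomial is large, and it grows as $\eta$ decreases. We count exact real operations, including square roots and logarithms, and we use fast rectangular matrix multiplication. We report no experiments and make no claim about practical speed.

For constant $\delta$, the bound of [20] is better than ours because it has no factor $d^\eta$. For very small $\delta$, methods with logarithmic dependence on $1/\delta$ are preferable.

**Notation.** The matrix $X\in\mathbb R^{n\times d}$ has rank $d\ge2$ and rows $x_i^\top$, $i\in[n]$. We write $\preceq$ for the semidefinite order, $\|\cdot\|_F$ for the Frobenius norm, and $\log$ for the natural logarithm. The constant $\eta>0$ is fixed. Implied constants and the degree of $\mathrm{poly}(\cdot)$ may depend on it, and $\tilde O$ hides powers of $\log(n/\delta)$.

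## 2 The covering problem and its dual

We treat centred ellipsoids, to which the general problem reduces in dimension $d+1$ [15]. A matrix $Q\succ0$ *covers* $S\subseteq[n]$ if $x_i^\top Qx_i\le1$ for all $i\in S$. The volume of $\{x:x^\top Qx\le 1\}$ is proportional to $e^{f(Q)/2}$, where $f(Q):=-\log\det Q$.

A *design* is a probability vector $u$ on $[n]$. We put $M(u):=\sum_iu_ix_ix_i^\top$ and $g(u):=\log\det M(u)$. If the points in $S$ span $\mathbb R^d$, the primal and dual values are

$$f_S^*:=\min\{f(Q):Q\text{ covers }S\},\qquad g_S^*:=\max\{g(u):\operatorname{supp}u\subseteq S\}.$$

We drop the subscript when $S=[n]$. Duality [15, Chapter 2] gives $f_S^*=g_S^*+d\log d$, so the *optimality gap* of $S$ is $g^*-g_S^*=f^*-f_S^*$.

Let $Q_S^*$ be the primal minimiser. First-order optimality gives $\operatorname{tr}((Q_S^*)^{-1}Q)\le d$ whenever $Q$ covers $S$, and hence

$$Q\preceq d\,Q_S^*.\tag{1}$$

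A design is *$\delta$-primal feasible* if $x_i^\top M(u)^{-1}x_i\le(1+\delta)d$ for all $i$. In that case $\hat Q=M(u)^{-1}/((1+\delta)d)$ covers $[n]$, and duality gives

$$\big(f(\hat Q)-f^*\big)+\big(g^*-g(u)\big)=d\log(1+\delta).\tag{2}$$

We use two known algorithmic results.

**Proposition 2.1** ([10, 16]). *On $s$ points spanning $\mathbb R^d$, the WA algorithm with the Kumar–Yıldırım initialisation finds a $\delta$-primal feasible design in $O(sd^2(\log d+1/\delta))$ operations.*

**Proposition 2.2** (Lotti and Romani [12]). *For every $\eta>0$ there is an integer $K$ such that a $k^K\times k$ matrix and a $k\times k$ matrix can be multiplied in $O(k^{K+1+\eta})$ operations. The same holds when the three dimensions are permuted.*

The second result is usually written $\inf_K(\omega(1,1,K)-K)=1$. By splitting into blocks, we can apply one $k\times k$ matrix to any $N$ vectors in $O(Nk^{1+\eta}+\mathrm{poly}(k))$ operations. In particular, $O(nd^{1+\eta}+\mathrm{poly}(d))$ operations suffice to form $X^\top X$, to change coordinates, or to evaluate one quadratic form at all the points.

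## 3 Sampling the points

Let $B:=(X^\top X)^{-1}$. The leverage scores $\ell_i:=x_i^\top Bx_i$ lie in $[0,1]$, sum to $d$, and satisfy $x_ix_i^\top\preceq\ell_iX^\top X$. In particular, $B$ covers $[n]$.

### 3.1 Deterministic sampling

Order the points so that $\ell_1\ge\dots\ge\ell_n$. The rule used in [9] keeps the first $s$ points, where $s$ is least with $\sum_{i>s}\ell_i<\varepsilon$.

This rule does not always achieve the stated gap. Take $100$ copies each of $(1,1)$ and $(1,-1)$, together with $(0,3)$ and $(4/3,0)$. Then $X^\top X=\operatorname{diag}(1816/9,\,209)$. The scores are about $0.0431$ for $(0,3)$, $0.0097$ for each $(1,\pm1)$, and $0.0088$ for $(4/3,0)$. With $\varepsilon=0.01$, only the last point is discarded.

The retained set $S$ is covered by $\operatorname{diag}(8/9,1/9)$. Any $Q$ covering all the points has $\det Q\le Q_{11}Q_{22}\le\frac9{16}\cdot\frac19$. Thus

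$$g^*-g_S^*\ge\log\frac{128}{81}>0.45,\qquad\text{whereas}\qquad d\log\frac1{1-\varepsilon}<0.021.$$

The difficulty lies in the proof of [9, Proposition D.2]. It splits rows into copies in order to arrange the optimal weights, and this changes the leverage scores. Keeping slightly more points repairs the result.

**Proposition 3.1.** *Suppose $\sum_{i>s}\ell_i<\varepsilon<1$, and let $S=\{i\in[n]:i\le s/(1-\varepsilon)\}$. Every $Q$ that covers $S$ covers $[n]$. In particular, $g_S^*=g^*$.*

*Proof.* Put $\tau=\operatorname{tr}(QX^\top X)$, so that $x_i^\top Qx_i\le\ell_i\tau$. Then $\tau\le s+\varepsilon\tau$, that is, $\tau\le s/(1-\varepsilon)$. For $j>s/(1-\varepsilon)$ we have $\ell_j<\varepsilon/(j-s)<(1-\varepsilon)/s$. Hence $x_j^\top Qx_j<1$. ∎

If the scores are nearly equal, this rule keeps almost every point. For general data we start from two random samples instead.

### 3.2 Random sampling

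Let $\theta:=(\delta/d)^8$. First draw a multiset $R$ of $O(\theta^{-2}d^2\log(n/\theta))$ independent uniform indices. The sets $\{i:x_i^\top Hx_i>c\}$ are cut out by halfspaces in dimension $d(d+1)/2$. By the Vapnik–Chervonenkis theorem [18], with probability at least $1-n^{-2}$,

$$\frac{\#\{i\in[n]:x_i^\top Hx_i>c\}}{n}\le\frac{\#\{i\in R:x_i^\top Hx_i>c\}}{|R|}+\theta\tag{3}$$

for all symmetric $H$ and all real $c$. This property is unaffected by a linear change of coordinates.

Next draw a multiset $R'$ of $\lceil48d\log n\rceil$ independent indices with probabilities $p_i=\frac12(\ell_i/d+1/n)$. Since $\ell_i/p_i\le2d$, the matrix Chernoff bound [17] gives

$$\frac1{|R'|}\sum_{i\in R'}\frac{x_ix_i^\top}{p_i}\succeq\frac12X^\top X,$$

except with probability $de^{-|R'|/(16d)}\le n^{-2}$. As $1/p_i\le2n$, every $Q$ covering $R'$ then has $\operatorname{tr}(QX^\top X)\le4n$, and so

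$$Q\preceq4nB.\tag{4}$$

From now on we fix $R$ and $R'$ satisfying (3) and (4).

## 4 Our approach

We assume that $n\ge d/\delta$ and that $n$ exceeds a large absolute constant, since otherwise the WA algorithm costs only $\mathrm{poly}(d/\delta)$. Put

$$\gamma:=\min\{1,d\delta\},\qquad\alpha:=\frac1{4\log_2n}.$$

We maintain a covering matrix $P$ and a working set $S$. Call $(P,S)$ a *$\Gamma$-pair* if

$$P\text{ covers }[n],\qquad P\succeq n^{-2}B,\qquad S\supseteq R\cup R',\qquad f(P)-f_S^*\le\Gamma.$$

By (4), $(B,R\cup R')$ is a $\Gamma$-pair for $\Gamma=d\log(4n)$. Starting from this pair, we run phases, each of which multiplies $\Gamma$ by $1-\alpha/2$. The last phase is the first one whose input has $\Gamma\le\gamma/100$. There are $O(\log^2n)$ phases, and all have $\Gamma\ge\gamma/200$.

A phase begins by changing coordinates so that $P=I$. If $P=LL^\top$, we replace $x_i$ by $L^\top x_i$ and each shape matrix $Q$ by $L^{-1}QL^{-\top}$. This preserves covering, the semidefinite order and differences of $f$. In these coordinates,

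$$\|x_i\|\le1,\qquad f_S^*\ge-\Gamma.$$

Set

$$\kappa:=\frac{\alpha\Gamma}{100d},\qquad\lambda:=\min\Big\{d\kappa,\frac1{100}\Big\}.$$

Our assumptions on $n$ and the range of $\Gamma$ give $2n^{-2}\le\kappa\le1/100$.

Each point now receives a margin $\sigma_i$, which is the error we shall tolerate when testing it. Directions shared by many points are the expensive ones to sketch. The next lemma widens the margins in those directions.

**Lemma 4.1.** *In $\tilde O(\mathrm{poly}(d/\delta))$ operations we can deterministically find $\Lambda\succeq0$ with $\operatorname{tr}\Lambda\le\lambda$ such that the margins $\sigma_i:=\kappa+x_i^\top\Lambda x_i$ satisfy*

$$\frac1n\sum_{i=1}^n\frac{x_ix_i^\top}{\sigma_i}\preceq bI,\qquad b=\tilde O(1/\gamma).$$

*Proof.* See Appendix A. ∎

Note that $\sigma_i\le1/50$. Define the *excess* of point $i$, and the tightened feasible region of a working set, by

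$$e_i(Q):=x_i^\top Qx_i-(1-3\sigma_i),$$

$$\mathcal K(S):=\{Q:\tfrac14I\preceq Q\preceq2I,\ e_i(Q)\le0\text{ for all }i\in S\}.$$

**Algorithm 1: One phase.** The input is a $\Gamma$-pair $(P,S)$.

1. Change coordinates and compute the margins, as above.
2. Let $T$ be the least power of two with $T\ge8(\Gamma/\kappa^2)^{1/3}$. Set $\zeta=\min\{\Gamma/T,\kappa^2/8\}$ and $S_0=S$.
3. For $t=0,1,\dots,T$:
   - Use the ellipsoid method to find $V_t\in\mathcal K(S_t)$ with $f(V_t)\le\phi_t+\zeta$, where $\phi_t:=\min_{\mathcal K(S_t)}f$.
   - If $t\ge1$, set $a_t=1$ when $\|V_t-V_{t-1}\|_F\le T\kappa/2$, and $a_t=0$ otherwise.
   - If $t<T$, set $S_{t+1}=S_t\cup\{i:E_i(t)>2\sigma_i\}$, where
   $$E_i(t):=\frac2T\Big(e_i(V_t)+\sum_{j=1}^ta_je_i(V_j)\Big).$$
4. Let $\bar V=\sum_{t=1}^Ta_tV_t\big/\sum_{t=1}^Ta_t$. Return $P'=(1-n^{-2})\bar V+n^{-2}B$ and $S'=S_T$.

The score $E_i(t)$ is the accumulated excess of point $i$, extrapolated one round ahead. After the last phase we extract a design, as described in Section 6.

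### 4.1 Computational complexity

A phase has $T=\tilde O(d^{2/3}\gamma^{-1/3})$ rounds, so evaluating every score exactly would be too expensive. We instead write the scores as sums of corrections attached to dyadic intervals of rounds. At a scale with $N$ intervals, a typical correction has Frobenius norm $O(\sqrt\Gamma N^{-3/2})$, and small corrections can be evaluated from short sketches. The estimates only screen the points. Those that pass are few, by (3), and are checked exactly.

**Proposition 4.2.** *With probability at least $1-n^{-2}$, all phases and the final extraction can be carried out in $\tilde O(nd^{1+\eta}\gamma^{-1/3}+\mathrm{poly}(d/\delta))$ operations.*

*Proof.* See Appendices B and C. ∎

### 4.2 Comparison with earlier work

The table gives leading terms for tall dense data, with logarithmic factors omitted.

| Method | $\delta$-primal feasible design | Volume within $1+\gamma$ |
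|---|---|---|
| WA algorithm [10, 16] | $nd^2/\delta$ | $nd^3/\gamma$ |
| Cohen et al. [6], with Proposition 2.2 | $nd^{1+\eta}/\delta$ | $nd^{2+\eta}/\gamma$ |
| Woodruff and Yasuda [20] | $nd/\delta$ | $nd^2/\gamma$ |
| Theorem 6.1 | $nd^{1+\eta}+nd^{2/3+\eta}/\delta^{1/3}$ | $nd^{1+\eta}/\gamma^{1/3}$ |

The full bound in [20] also contains a term $n\,\mathrm{poly}(\delta^{-1}\log n)$. Even without it, our leading term is polynomially smaller whenever $\delta\le d^{-c}$ for a fixed $c>0$, on taking $\eta<c$. More recently, Li et al. [11] obtained a bound of $C(X)+O(d^2\log\log(1/\delta))$ leverage score computations. Their result assumes nondegeneracy, and $C(X)$ depends on the conditioning of the instance. Our bound depends only on $n$, $d$ and $\delta$.

Several ingredients come from earlier work.

- Solving on a sample and adding the few violated constraints is Clarkson's method [5]. Separating at an averaged point resembles the in-out method of Ben-Ameur and Neto [1].
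- The balance that determines $T$ is the one found in ball-oracle acceleration [4].
- Dyadic tracking of constraints is used in interior point methods for tall linear programs [2].
- Sketching was combined with rectangular multiplication for MVCE in [20]. Our estimator and its variance bound are a random sign version of those of Gosset and Smolin [8].
- The matrix power in Section 5 is a standard use of geodesic convexity [19], and the margins are related to Forster's rescaling [7].

What we add is the averaging scheme with adapted margins, and the proof that its total sketching cost stays almost linear down to $\delta=1/d$.

## 5 Optimality gap after one phase

We first bound the price of the margins. Suppose $Y$ covers a set $U$ and $\frac12I\preceq Y\preceq2I$. Put $Y^-:=(1-3\kappa)Y-3\Lambda$. Then $e_i(Y^-)\le0$ for $i\in U$, and $\frac14I\preceq Y^-\preceq2I$. Convexity of $f$ gives

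$$f(Y^-)\le f((1-3\kappa)Y)+3\operatorname{tr}((Y^-)^{-1}\Lambda)\le f(Y)+4d\kappa+12\lambda.$$

Therefore

$$Y^-\in\mathcal K(U),\qquad f(Y^-)\le f(Y)+16d\kappa.\tag{5}$$

Taking $Y=I$ shows that every $\mathcal K(S_t)$ is nonempty. These regions are nested and their members cover $S$, so

$$-\Gamma\le\phi_0\le\dots\le\phi_T\le f(I^-)\le\Gamma.\tag{6}$$

Next we bound the movement of the iterates. For $0\prec Q\preceq2I$, the second derivative of $f$ in direction $H$ is $\operatorname{tr}(Q^{-1}HQ^{-1}H)\ge\|H\|_F^2/4$. Hence the exact minimiser $V_t^\circ$ of $f$ over $\mathcal K(S_t)$ satisfies

$$\|Q-V_t^\circ\|_F^2\le8(f(Q)-\phi_t)\qquad\text{for all }Q\in\mathcal K(S_t).\tag{7}$$

For an interval of rounds $J=(p,q]$, let $r_J:=\max_{j\in J}\|V_j-V_p\|_F$. Applying (7) at time $p$ to both $V_j$ and $V_p$ gives $r_J^2\le16(\phi_q-\phi_p)+32\zeta$. By (6) and $T\zeta\le\Gamma$, every family of disjoint intervals in $(0,T]$ satisfies

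$$\sum_Jr_J^2\le64\Gamma.\tag{8}$$

Using intervals of length one, we see that at most $256\Gamma/(T\kappa)^2\le T/2$ rounds have $a_t=0$. Thus $\sum_ta_t\ge T/2$.

We now show that $\bar V$ covers every point. Fix $i$. If no round $t\ge 1$ has both $a_t=1$ and $e_i(V_t)>0$, then $e_i(\bar V)\le0$. Otherwise let $t$ be the last such round. Then $i\notin S_t$, so $E_i(t-1)\le2\sigma_i$, and

$$\frac2T\sum_{j=1}^Ta_je_i(V_j)\le\frac2T\sum_{j=1}^ta_je_i(V_j)=E_i(t-1)+\frac2Tx_i^\top(V_t-V_{t-1})x_i\le2\sigma_i+\kappa\le3\sigma_i.$$

Since $\sum_ja_j\ge T/2$, it follows that $e_i(\bar V)\le3\sigma_i$. In both cases $x_i^\top\bar Vx_i\le1$.

Finally we bound the objective. Let $Q'=Q_{S'}^*$. From (1), (4) and $I=P\succeq n^{-2}B$,

$$d^{-1}I\preceq Q'\preceq4n^3I.$$

As $n^{4\alpha}=2$, the matrix power $Y=(Q')^\alpha$ lies between $\frac12I$ and $2I$. It covers $S'$, because $Y\preceq(1-\alpha)I+\alpha Q'$. Also $f(Y)=\alpha f_{S'}^*$. Hence (5) gives $\phi_T\le\alpha f_{S'}^*+16d\kappa$.

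Convexity gives $f(\bar V)\le\phi_T+\zeta$, and $P'\succeq(1-n^{-2})\bar V$ gives $f(P')\le f(\bar V)+2d/n^2$. Both $\zeta$ and $2d/n^2$ are at most $d\kappa$. Since $f_{S'}^*\ge f_S^*\ge-\Gamma$, we obtain

$$f(P')-f_{S'}^*\le-(1-\alpha)f_{S'}^*+18d\kappa\le(1-\alpha/2)\Gamma.$$

The matrix $P'$ covers $[n]$ because $\bar V$ and $B$ do, and $P'\succeq n^{-2}B$. This proves the following.

**Theorem 5.1.** *In Algorithm 1, the matrix $\bar V$ covers $[n]$, and $(P',S')$ is a $(1-\alpha/2)\Gamma$-pair.*

## 6 Final optimality gap

It remains to extract a small design. Consider the last phase, in which $\Gamma\le\gamma/100\le1/100$. By (6) and (7), $\|V_t^\circ-I^-\|_F\le\sqrt{16\Gamma}\le0.4$. The eigenvalues of $I^-$ lie in $[0.94,1]$, so those of $V_t^\circ$ lie in $[0.54,1.4]$.

The bounds $\frac14I\preceq Q\preceq2I$ are therefore inactive. By convexity, $V_t^\circ$ solves the ordinary MVCE problem for the rescaled points

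$$z_i:=x_i/\sqrt{1-3\sigma_i},\qquad i\in S_t.$$

Run the WA algorithm on these points with accuracy $\kappa^2/(2d)$, and multiply its design by $d$. This gives weights $w^{(t)}\ge0$ of total $d$. By (2), the matrix $M_t=\sum_iw_i^{(t)}z_iz_i^\top$ satisfies $\log\det M_t\ge f(V_t^\circ)-\kappa^2/2$. Moreover, $\operatorname{tr}(V_t^\circ M_t)\le d$. The eigenvalues $\mu_j>0$ of $V_t^\circ M_t$ thus obey

$$\sum_j(\mu_j-1-\log\mu_j)\le\kappa^2/2.$$

Each summand is nonnegative, and is at least $(1-\mu_j)^2/2$ when $\mu_j\le1$. Hence $1-\kappa\le\mu_j\le2$. By (7) and the choice of $\zeta$, we also have $V_t^\circ\preceq V_t+\kappa I\preceq(1+4\kappa)V_t$. Together these give

$$M_t\preceq4I,\qquad M_t^{-1}\preceq(1+6\kappa)V_t.$$

Now form the average

$$\bar M:=\frac{\sum_{t=1}^Ta_tM_t}{\sum_{t=1}^Ta_t}=\sum_i\bar w_ix_ix_i^\top,$$

whose weights satisfy $\sum_i\bar w_i(1-3\sigma_i)=d$. Matrix inversion is operator convex, so $\bar M^{-1}\preceq(1+6\kappa)\bar V$. The total weight $W=\sum_i\bar w_i$ satisfies

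$$(1-3\kappa)W=d+3\operatorname{tr}(\Lambda\bar M)\le d+12\lambda\le(1+12\kappa)d.$$

Let $u=\bar w/W$. Since $\bar V$ covers $[n]$ and $\kappa\le\delta/100$, every $i\in[n]$ has

$$x_i^\top M(u)^{-1}x_i\le\frac{(1+12\kappa)(1+6\kappa)}{1-3\kappa}\,d\le(1+25\kappa)d\le(1+\delta)d.\tag{9}$$

This inequality does not depend on the coordinates. Finally, Carathéodory's elimination reduces the support of $u$ to at most $d(d+1)/2+1$ points, while preserving $M(u)$ and the total weight.

**Theorem 6.1.** *Fix $\eta>0$. There is a randomised algorithm which, given any $X\in\mathbb R^{n\times d}$ of rank $d$ and any $\delta\in(0,1)$, uses*

$$\tilde O\big(nd^{1+\eta}+nd^{2/3+\eta}\delta^{-1/3}+\mathrm{poly}(d/\delta)\big)$$

*operations and, with probability at least $1-1/n$, returns a $\delta$-primal feasible design. Its support $S$ satisfies*

$$|S|\le\frac{d(d+1)}2+1,\qquad g^*-g_S^*\le d\log(1+\delta).$$

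*In particular, for any $\gamma\in(0,1]$, it achieves $g^*-g_S^*\le\gamma$ in $\tilde O(nd^{1+\eta}\gamma^{-1/3}+\mathrm{poly}(d/\gamma))$ operations, and gives an ellipsoid covering all the points whose volume is at most $1+\gamma$ times the minimum.*

*Proof.* In the small cases excluded in Section 4, use Proposition 2.1 followed by Carathéodory's elimination. Otherwise, (3), (4) and Proposition 4.2 fail with total probability at most $3n^{-2}\le1/n$. We stop the algorithm if it exceeds its time bound.

Feasibility is (9), and the gap follows from (2) because $g_S^*\ge g(u)$. The cost follows from Proposition 4.2, since $d\min\{1,d\delta\}^{-1/3}=\max\{d,d^{2/3}\delta^{-1/3}\}$.

For the last statement take $\delta=\gamma/d$. By (2), the ellipsoid of $\hat Q$ has volume ratio at most $e^{\gamma/2}\le1+\gamma$. ∎

## 7 Conclusion

For sufficiently tall data, the MVCE can be approximated in volume to any fixed accuracy with $\tilde O(d^{1+\eta})$ operations per point, whatever the distribution of the leverage scores. Our argument does not settle whether this cost is possible with logarithmic dependence on $1/\gamma$. It would also be useful to reduce the additive polynomial, and to avoid fast matrix multiplication.

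## Appendix A: Proof of Lemma 4.1

Write $\mathbb E_R$ for the average over $i\in R$, and let $b_0=2\log(2/\kappa)/\lambda$. Start with $\Lambda=0$. While some unit vector $v$ has $\mathbb E_R[(v^\top x_i)^2/\sigma_i]>b_0$, add $\kappa vv^\top$ to $\Lambda$. Symmetric Gaussian elimination finds such a vector or shows that none exists.

A step multiplies $\sigma_i$ by $1+h_i$, where $h_i=\kappa(v^\top x_i)^2/\sigma_i\in[0,1]$. Since $\log(1+h_i)\ge h_i/2$, it increases $\mathbb E_R\log(\sigma_i/\kappa)$ by at least $\kappa b_0/2$. Thus at all times

$$\frac{b_0}2\operatorname{tr}\Lambda\le\mathbb E_R\log\frac{\sigma_i}\kappa\le\log\Big(1+\frac{\operatorname{tr}\Lambda}\kappa\Big).$$

Suppose the trace exceeds $\lambda$ for the first time. It is then at most $\lambda+\kappa\le1$, so the right side is at most $\log(2/\kappa)$, while the left side is larger. This is a contradiction. Hence $\operatorname{tr}\Lambda\le\lambda$ throughout, and there are at most $\lambda/\kappa\le d$ steps.

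To pass from $R$ to $[n]$, fix a unit vector $v$. The quantity $(v^\top x_i)^2/\sigma_i$ lies in $[0,1/\kappa]$, and it exceeds $c$ exactly when $x_i^\top(vv^\top-c\Lambda)x_i>c\kappa$. Integrating (3) over $c\in[0,1/\kappa]$ gives

$$\frac1n\sum_i\frac{(v^\top x_i)^2}{\sigma_i}\le b_0+\frac\theta\kappa=:b.$$

Since $\Gamma\ge\gamma/200$, we have $1/\lambda=\tilde O(1/\gamma)$ and $1/\kappa=\tilde O(d/\gamma)$. Therefore $b=\tilde O(1/\gamma)$. ∎

## Appendix B: Estimating quadratic forms

**Lemma B.1.** *Let $y_1,\dots,y_n\in\mathbb R^d$ satisfy $\|y_i\|^2\le\nu$ and $\frac1n\sum_iy_iy_i^\top\preceq bI$. There is a randomised preprocessing step, of cost $\tilde O(nd^{1+\eta}+\mathrm{poly}(d))$, with the following property. Let $\beta>0$ and a symmetric matrix $H$ be chosen independently of its randomness, and put $\rho=\|H\|_F$. With probability at least $1-n^{-5}$, we can estimate every $y_i^\top Hy_i$ to within $\beta$ in*

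$$\tilde O\Big(nd^\eta\min\Big\{d,\ 1+\frac{\nu\rho}\beta+\frac{\nu b\rho^2}{\beta^2}\Big\}+\mathrm{poly}(d)\Big)$$

*operations.*

*Proof.* For each power of two $k<d$, including $k=1$, draw $O(\log n)$ independent pairs $\Pi,\Pi'$ of $k\times d$ matrices with independent uniform entries $\pm k^{-1/2}$. Store all the vectors $\Pi y_i$ and $\Pi'y_i$. Proposition 2.2 gives the preprocessing cost.

*The estimator.* For one point $y$ and one pair, consider

$$Z=(\Pi y)^\top(\Pi H\Pi'^\top)(\Pi'y).$$

If $\xi$ is a vector of independent signs, then for any $v$,

$$\operatorname{Var}\big((v^\top\xi)(\xi^\top y)\big)=\|v\|^2\|y\|^2+(v^\top y)^2-2\sum_jv_j^2y_j^2\le2\|v\|^2\|y\|^2.$$

Hence $\Pi^\top\Pi y$ has mean $y$ and covariance $C\preceq(2\nu/k)I$. By independence of $\Pi$ and $\Pi'$, we have $\mathbb EZ=y^\top Hy$ and

$$\operatorname{Var}Z=2y^\top HCHy+\operatorname{tr}(HCHC)\le\frac{4\nu\|Hy\|^2}k+\frac{4\nu^2\rho^2}{k^2}.\tag{10}$$

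*Choosing $k$ for each point.* Let $Z'$ be an independent copy of $Z$. Then $(Z-Z')^2/2$ has mean $\operatorname{Var}Z$. The difference $Z-Z'$ is a polynomial of degree at most four in independent signs, so Bonami's lemma [13, Chapter 9] gives

$$\mathbb E(Z-Z')^4\le9^4\big(\mathbb E(Z-Z')^2\big)^2.$$

A median of means of $O(\log n)$ copies of $(Z-Z')^2/2$ therefore estimates $\operatorname{Var}Z$ within a factor of two, except with probability $n^{-8}$. Likewise, by Chebyshev's inequality and a Chernoff bound, the median of $O(\log n)$ copies of $Z$ is within $2\sqrt{\operatorname{Var}Z}$ of $\mathbb EZ$, except with probability $n^{-8}$. With probability at least $1-n^{-5}$, both statements hold for all points and all $k$.

Process $k=1,2,4,\dots$ in turn. When the variance estimate for a point is at most $\beta^2/8$, report the median of its copies of $Z$ and remove the point. Its true variance is then at most $\beta^2/4$, so the error is at most $\beta$. Evaluate exactly all points that remain after the largest $k$.

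*Cost.* Put $k_i=12\nu\rho/\beta+128\nu\|Hy_i\|^2/\beta^2$. For $k\ge k_i$, (10) gives variance at most $\beta^2/16$, so point $i$ is removed.

At level $k$, for each pair, we form $\Pi H\Pi'^\top$ once and apply it to the stored sketches of the remaining points, using Proposition 2.2. The exact evaluations are batched in the same way, and concern only points with $k_i\ge d/2$. Apart from an additive $\tilde O(\mathrm{poly}(d))$ in total, point $i$ therefore costs $\tilde O(d^\eta\min\{d,1+k_i\})$. The lemma follows from $\frac1n\sum_i\|Hy_i\|^2\le b\rho^2$. ∎

## Appendix C: Proof of Proposition 4.2

### C.1 Finding the points to add

At the start of a phase we change coordinates, compute all $\sigma_i$ and all $x_i^\top V_0x_i$, and preprocess the vectors $y_i=x_i/\sqrt{\sigma_i}$ as in Lemma B.1. This costs $\tilde O(nd^{1+\eta}+\mathrm{poly}(d/\delta))$. The parameters of that lemma are

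$$\nu=1/\kappa=\tilde O(d/\Gamma),\qquad b=\tilde O(1/\gamma),\qquad\beta=\frac1{2\log_2T}.$$

Call $J=(p,q]$ *dyadic* if its length $|J|$ is a power of two dividing $p$. For each such interval with $q<T$, define

$$H_J:=\frac2T\sum_{j\in J}a_j(V_j-V_p),\qquad H_J':=\frac{2|J|}T(V_q-V_p).$$

In round $q$ we apply Lemma B.1 to these two matrices and store the results. They estimate $x_i^\top H_Jx_i$ and $x_i^\top H_J'x_i$ to within $\beta\sigma_i$.

For $t<T$, the binary expansion of $t$ partitions $(0,t]$ into at most $\log_2T$ dyadic intervals of decreasing length. Telescoping over this partition gives

$$\frac2T\Big(V_t+\sum_{j=1}^ta_jV_j\Big)=\frac2T\Big(1+\sum_{j=1}^ta_j\Big)V_0+\sum_{J=(p,q]}\big(H_J+c_{J,t}H_J'\big),$$

where

$$c_{J,t}=\frac{1+\sum_{q<j\le t}a_j}{|J|}.$$

We have $0\le c_{J,t}\le1$, because $t-q<|J|$. In $O(n\log T)$ operations, the stored values therefore give estimates $\hat E_i(t)$ with $|\hat E_i(t)-E_i(t)|\le\sigma_i$.

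We compute $E_i(t)$ exactly whenever $\hat E_i(t)>\sigma_i$. This includes every point with $E_i(t)>2\sigma_i$, so we recover $S_{t+1}$ exactly.

Every point checked has $E_i(t)>0$. Since $\sigma_i=\kappa+x_i^\top\Lambda x_i$, the set $\{i:E_i(t)>0\}$ has the form appearing in (3). It contains no index of $R$, because $R\subseteq S_0$. Hence at most $\theta n$ points are checked or added in a round.

It remains to justify the independence required by Lemma B.1. Once $R$ and $R'$ are fixed, Algorithm 1 with exact scores is deterministic, and so is its list of query matrices. There are $\tilde O(d/\delta)\le n^2$ queries over all phases. With probability at least $1-n^{-2}$, Lemma B.1 succeeds on every one of them. On this event, induction over the rounds shows that the implementation makes precisely these queries.

### C.2 Cost of the estimates

Fix a scale with $|J|=T/N$, so that there are at most $N$ intervals. Both $H_J$ and $H_J'$ have Frobenius norm at most $\rho_J:=2r_J/N$. By (8) and the Cauchy–Schwarz inequality,

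$$\sum_J\rho_J^2\le\frac{256\Gamma}{N^2},\qquad\sum_J\rho_J\le16\sqrt{\frac\Gamma N}.$$

Insert these bounds into Lemma B.1 and use $\Gamma\ge\gamma/200$. Apart from additive polynomial terms, this scale costs

$$\tilde O\Big(nd^\eta\min\Big\{Nd,\ N+\frac d{\sqrt{\gamma N}}+\frac d{\gamma N^2}\Big\}\Big).$$

If $N\le\gamma^{-1/3}$, the first entry of the minimum is at most $d\gamma^{-1/3}$. If $N>\gamma^{-1/3}$, the second is at most $T+2d\gamma^{-1/3}$.

We have $T=\tilde O(d^{2/3}\gamma^{-1/3})$, and there are $O(\log n)$ scales in each of $O(\log^2n)$ phases. All the estimates, including the assembly of the scores in every round, thus cost

$$\tilde O\big(nd^{1+\eta}\gamma^{-1/3}+\mathrm{poly}(d/\delta)\big).$$

### C.3 Cost on the working set

There are $\tilde O(d/\delta)$ rounds in total, so every working set has size at most

$$s_{\max}=\tilde O\big(\theta nd/\delta+\mathrm{poly}(d/\delta)\big).$$

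Each $\mathcal K(S_t)$ contains the Frobenius ball of radius $1/4$ about $I/2$ and lies in the ball of radius $2\sqrt d$ about $0$. On it, $|f|\le d\log4$. The ellipsoid method [3, Theorem 2.4] therefore finds $V_t$ in $O(d^4\log(d/\zeta))$ iterations. Each costs $O(s_{\max}d^2+d^4)$, using Gaussian elimination to separate the semidefinite constraints.

The exact score checks cost $O(\theta nd^2)$ per round. In the extraction, each of the at most $T$ calls to the WA algorithm costs $\tilde O(s_{\max}d^3/\kappa^2)=\tilde O(s_{\max}(d/\delta)^5)$. Carathéodory's elimination costs $O(d^6)$ for each point removed.

These steps together cost

$$\tilde O\big(s_{\max}(d/\delta)^7+\mathrm{poly}(d/\delta)\big)=\tilde O\big(n+\mathrm{poly}(d/\delta)\big),$$

because $\theta=(\delta/d)^8$. Adding the costs from C.1 and C.2 completes the proof. ∎
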